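# A short proof of closed-loop stability for passive soft-reset controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Le and Teel that a strictly passive soft-reset controller, derived from a minimum phase, detectable hard-reset controller with a strongly convex energy function, globally asymptotically stabilizes a passive, detectable plant with a positive definite, radially unbounded energy function. The original proof passes to a limit set twice. Here one passage suffices, because the state and the input of the controller are shown to vanish identically on the limit set. It follows that plant detectability is also necessary, and that the controller state and the plant output converge to zero without it. An explicit gain yielding the required passivity inequality is provided. It is continuous when the gradient of the controller's energy function is sector bounded near the origin. As in the original proof, the minimum phase condition is applied to continuous inputs. Examples show that neither of these two qualifications can be dropped.

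## I. Introduction

Reset control modifies a dynamic controller by reassigning its state whenever its state and input enter a designated region. The idea goes back to Clegg's integrator [1] and to the first-order reset elements of Horowitz and Rosenbaum [2], and it is now usually studied with hybrid systems tools [3], [4]. A soft reset replaces the jump by a fast continuous motion toward the reset value, so that the controller becomes a differential inclusion. Teel proposed this implementation for linear systems [5], and Le and Teel extended it to passive nonlinear systems [6]. Later work treats max-of-quadratics Lyapunov functions [7] and input-to-state stability [8]. A related stability theorem for projection-based controllers, under different hypotheses, appears in [9].

In this work, we give a simpler proof of the main result of [6], the closed-loop stability theorem [6, Thm. 2]. The only earlier proof known to us is the one in [6]. It uses the invariance principle to obtain a solution of constant energy, splits the closed-loop dynamics to show that the reset term is inactive, and concludes that the controller's state and input *tend* to zero. Since plant detectability concerns outputs that *equal* zero, it then needs a second limiting solution.

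We replace this with two observations about the first solution.

- The controller's energy cannot decrease along it. This one fact both switches off the reset term and forces the controller state to be identically zero.
- Each value of the controller input, held constant, then defines a zero-output equilibrium of the controller. The minimum phase condition allows only the value zero.

Plant detectability then applies directly. We also give a brief proof of the accompanying passivity result [6, Thm. 1], so nothing from [6] is used without proof.

The model, the total energy function, the convexity inequality (6) and the difference-of-squares estimate behind (9) come from [6], which builds on [5]. Combining passivity, detectability and invariance is classical [10]. The second observation above is a nonlinear form of the familiar fact that a minimum phase system has no zero at the origin.

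Section III specifies the hard-reset controllers and Section IV their soft implementation. Section V contains the stability proof. Section VI shows that two details in the wording of [6] need correction: the class of inputs in the minimum phase condition, and the continuity of the gain at the origin.

## II. Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $a_+:=\max\{0,a\}$. A function is *sector bounded near the origin* if it is $O(|z|)$ as $z\to0$, and *quadratically bounded near the origin* if it is $O(|z|^2)$. We set $\mathrm{SGN}(a):=\{a/|a|\}$ for $a\ne0$ and $\mathrm{SGN}(0):=[-1,1]$. A continuously differentiable $V$ is *strongly convex* with constant $\mu>0$ if
$$
V(b)\ge V(a)+\langle\nabla V(a),b-a\rangle+\mu|b-a|^2\qquad\forall a,b. \tag{1}
$$
If such a $V$ is positive definite, then $\nabla V(0)=0$ and $V(b)\ge\mu|b|^2$.

Solutions are locally absolutely continuous and satisfy their dynamics almost everywhere. The origin is *globally asymptotically stable* if it is Lyapunov stable and all maximal solutions exist on $[0,\infty)$ and converge to it. We use one standard result on differential inclusions [11, §§7, 12], [12], which is also the tool used in [6].

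**Invariance principle.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be locally bounded, with closed graph and nonempty convex values. Then $\dot x\in F(x)$ has a solution from every point. Each bounded maximal solution exists on $[0,\infty)$ and approaches its $\omega$-limit set $\Omega$, which is nonempty and compact. From each point of $\Omega$ there is a solution on $[0,\infty)$ that remains in $\Omega$.*

## III. The hard-reset controller

The controller has state $x_c\in\mathbb R^{n_c}$, input $u_c\in\mathbb R^m$ and output $y_c\in\mathbb R^m$. With $z:=(x_c,u_c)$, its model is
$$
\dot x_c=f_c(z)\ \ (z\in C),\qquad x_c^+=g_c(z)\ \ (z\in D),\qquad y_c=h_c(z), \tag{2}
$$
where $C:=\{z:\varphi(z)\le0\}$ and $D:=\{z:\varphi(z)\ge0\}$.

**Assumption 1.**

1. *(Data)* The maps $f_c,g_c,h_c$ are continuous and sector bounded near the origin, and $\varphi(z)=z^TMz$ with $M$ symmetric.

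2. *(Resets end in the flow set)* If $z\in D$, then $(g_c(z),u_c)\in C$.

3. *(Strict passivity)* There are a continuously differentiable, positive definite function $V_c$ that is strongly convex with constant $\mu$, a continuous, positive definite function $\rho$ that is quadratically bounded near the origin, and $\varepsilon>0$ such that
$$
E(z):=\langle\nabla V_c(x_c),f_c(z)\rangle-y_c^Tu_c+\rho(y_c)\le0\quad\text{if }\varphi(z)\le\varepsilon|z|^2, \tag{3}
$$
$$
V_c(g_c(z))\le V_c(x_c)\quad\text{if }z\in D. \tag{4}
$$

4. *(Minimum phase and detectability)* Let $z:[0,\infty)\to C$ be bounded, with $x_c$ locally absolutely continuous and $u_c$ continuous. If $\dot x_c=f_c(z)$ almost everywhere and $y_c\equiv0$, then $z(t)\to0$.

These are the hypotheses of [6], with one clarification. There, item 4 is worded for absolutely continuous pairs $(x_c,u_c)$, but it is applied to the output of a plant whose output map is only continuous. We have stated it as it is applied. With the narrower wording, the stability theorem is false (Example 2), although our proof still works whenever the plant's output map is locally Lipschitz.

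## IV. The soft-reset controller

Let $e(z):=x_c-g_c(z)$. The soft implementation of (2) is
$$
\dot x_c\in f_c(z)-\gamma(z)\big(\mathrm{SGN}(\varphi(z))+1\big)e(z),\qquad y_c=h_c(z). \tag{5}
$$
We call $\gamma$ a *gain* if it is positive and the product $\gamma e$ is continuous. This includes all the continuous positive functions considered in [6].

Let $s\in\mathrm{SGN}(\varphi(z))$. On $D$, (1) and (4) give $\langle\nabla V_c,e\rangle\ge\mu|e|^2$. Off $D$, we have $s+1=0$. Hence, for all $z$,
$$
(s+1)\langle\nabla V_c(x_c),e(z)\rangle\ge\mu(s+1)|e(z)|^2. \tag{6}
$$
The passivity inequality of [6] requires that, for all $z$ and all $s\in\mathrm{SGN}(\varphi(z))$,
$$
\big\langle\nabla V_c(x_c),\,f_c(z)-\gamma(z)(s+1)e(z)\big\rangle\le y_c^Tu_c-\rho(y_c)-\frac{\gamma_0\,\varphi(z)_+^2}{\max\{1,\sigma_1(z)^2\}}. \tag{7}
$$
The next theorem shows that (7) can always be met. The proof of Theorem 2 does not depend on it.

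**Theorem 1.** *Let Assumptions 1.1–1.3 hold, and put $k:=1+3|M|$ and $\sigma_1(z):=k|z|$. For every $\gamma_0>0$, some gain satisfies (7). The gain can be chosen continuous if $\nabla V_c$ is sector bounded near the origin, and equal to $\gamma_0/(2\mu)$ if $E\le0$ everywhere.*

*Proof.* Fix $K\ge0$. Put $L(0):=K$ and $L(z):=\max\{K,E(z)/|z|^2\}$ for $z\neq0$, and define
$$
\gamma(z):=\frac1{2\mu}\Big(\gamma_0+\frac{k^2}{\varepsilon^2}L(z)\Big). \tag{8}
$$
Where $\varphi\le0$, (7) follows from (3) and (6). Suppose that $\varphi(z)>0$, so that $s=1$. We claim that
$$
\varphi(z)\le k|z||e(z)|. \tag{9}
$$
This is clear if $|e|\ge|z|$. Otherwise put $w:=(e,0)$. Then $z-w\in C$ by Assumption 1.2, so $\varphi(z)\le\varphi(z)-\varphi(z-w)=w^TM(2z-w)\le3|M||z||e|$.

By (6), (8) and (9),
$$
2\gamma\langle\nabla V_c,e\rangle\ge\frac{\gamma_0\varphi^2}{\sigma_1^2}+\frac{L\varphi^2}{\varepsilon^2|z|^2}.
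$$
The last term is at least $E$. Indeed, either $\varphi\le\varepsilon|z|^2$ and $E\le0$, or that term is at least $L|z|^2\ge E$. This proves (7).

The function $\gamma$ is continuous away from the origin. Since $\nabla V_c(x_c)\to0$ as $x_c\to0$, we have $E=o(|z|)$. Together with $e=O(|z|)$, this gives $\gamma e\to0$ as $z\to0$, so $\gamma$ is a gain. If $\nabla V_c$ is sector bounded near the origin, then $E=O(|z|^2)$, and a large $K$ makes $\gamma$ constant near the origin. If $E\le0$ everywhere, take $K=0$. ∎

In [6, Thm. 1], a continuous gain is asserted without a condition on $\nabla V_c$. The proof there uses sector boundedness of $\nabla V_c$, inferring it from continuous differentiability. Example 1 shows that the inference and the unconditional assertion both fail.

## V. Feedback interconnection with a passive plant

Consider a plant with state $x_p\in\mathbb R^{n_p}$, connected to (5) in negative feedback:
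$$
\dot x_p=f_p(x_p,u_p),\qquad y_p=h_p(x_p),\qquad u_c=-y_p,\qquad u_p=y_c. \tag{10}
$$

**Assumption 2.**

1. *(Data)* The maps $f_p$ and $h_p$ are continuous.

2. *(Passivity)* There is a continuously differentiable, positive definite, radially unbounded $V_p$ such that $\langle\nabla V_p(x_p),f_p(x_p,u_p)\rangle\le y_p^Tu_p$ for all $(x_p,u_p)$.

3. *(Detectability)* Every bounded plant solution on $[0,\infty)$ with $u_p\equiv0$ and $y_p\equiv0$ converges to zero.

The "if" part of the following theorem is [6, Thm. 2].

**Theorem 2.** *Let Assumptions 1, 2.1 and 2.2 hold, and let $\gamma$ be any gain that satisfies (7) for some $\gamma_0>0$ and some function $\sigma_1$. Then the origin of (5), (10) is stable, and every maximal solution exists on $[0,\infty)$, is bounded, and satisfies $x_c(t)\to0$ and $y_p(t)\to0$. The origin is globally asymptotically stable if and only if Assumption 2.3 holds.*

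*Proof.* The function $V:=V_p+V_c$ is positive definite and radially unbounded. Adding (7) to the plant's passivity inequality gives, almost everywhere along solutions,
$$
\dot V\le-\rho(y_c)-\frac{\gamma_0\,\varphi(z)_+^2}{\max\{1,\sigma_1(z)^2\}}\le0. \tag{11}
$$
Thus the origin is stable and solutions are bounded. The invariance principle applies, because the closed loop is affine in $\mathrm{SGN}(\varphi)$ with continuous data.

Fix a maximal solution. Along it, $V$ decreases to a limit $c$, so $V=c$ on its $\omega$-limit set $\Omega$. From an arbitrary point of $\Omega$, take a solution $(x_p,x_c)$ that remains in $\Omega$. By (11) and continuity, it has $u_p(t)=y_c(t)=0$ and $z(t)\in C$ for all $t$.

*The controller state is zero.* Since $u_p\equiv0$, the energy $V_p$ is nonincreasing, so $V_c=c-V_p$ is nondecreasing. By (3) and (6), for almost every $t$ and the corresponding $s\in\mathrm{SGN}(\varphi(z(t)))$,
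$$
0\le\dot V_c=\langle\nabla V_c,f_c\rangle-\gamma(s+1)\langle\nabla V_c,e\rangle\le-\mu\gamma(s+1)|e|^2 .
$$
Hence $(s+1)e=0$ and $\dot x_c=f_c(z)$, so Assumption 1.4 gives $x_c(t)\to0$. Now $V_c(x_c(t))$ is nonnegative, nondecreasing and tends to zero. Therefore $x_c\equiv0$.

*The controller input is zero.* Since $x_c\equiv0$, continuity gives $f_c(0,u_c(\tau))=0$ for every $\tau$. Also $h_c(0,u_c(\tau))=0$ and $(0,u_c(\tau))\in C$. So, for each fixed $\tau$, the *constant* function $t\mapsto(0,u_c(\tau))$ satisfies the hypotheses of Assumption 1.4. It must converge to zero, which means that $u_c(\tau)=0$.

Thus $x_c$ and $y_p=-u_c$ vanish at every point of $\Omega$, so they tend to zero along the original solution. Under Assumption 2.3, the solution in $\Omega$, which has $u_p\equiv y_p\equiv0$, satisfies $x_p(t)\to0$. Hence $c=0$, and the original solution converges to the origin.

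Conversely, $f_c$, $e$ and $h_c$ vanish at $z=0$. So any plant solution $x_p$ with $u_p\equiv y_p\equiv0$ yields the closed-loop solution $(x_p,0)$, and global asymptotic stability forces $x_p(t)\to0$. ∎

The proof does not use Assumption 1.2 or the quadratic form of $\varphi$, whose role is to make (7) achievable. If $h_p$ is locally Lipschitz, both inputs to which Assumption 1.4 was applied are absolutely continuous, as claimed in Section III.

## VI. Illustrations

### A. The gain may have to be unbounded at the origin

**Example 1.** Let $x_c=(a,b)\in\mathbb R^2$ and $u_c\in\mathbb R$, and take
$$
f_c(z)=-x_c+\big(2(2|b|-|z|)_+,\,0\big),\qquad g_c(z)=(a,0),\qquad h_c(z)=u_c,
$$
$$
\varphi(z)=b^2,\qquad V_c=|a|^{3/2}+a^2+b^2,\qquad\rho(y)=y^2,\qquad\varepsilon=\tfrac14 .
$$
Where $\varphi\le\varepsilon|z|^2$, we have $f_c=-x_c$. This gives (3) and Assumption 1.4, and the rest of Assumption 1 is immediate.

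At $z=(r,r,0)$ with $r>0$, we have $f_c=((3-2\sqrt2)r,\,-r)$, $e=(0,r)$ and $\nabla V_c=(\tfrac32\sqrt r+2r,\,2r)$. The right side of (7) is nonpositive there, so (7) requires
$$
4\gamma(r,r,0)\ge\tfrac32(3-2\sqrt2)\,r^{-1/2}-2 .
$$
Hence, for this $V_c$, no continuous $\gamma$ satisfies (7), whatever $\gamma_0>0$ and $\sigma_1$ are. Theorem 1 still supplies a gain, and Theorem 2 applies to it. ∘

### B. Absolutely continuous inputs are not enough

**Example 2.** Let $W$ be continuous, $2\pi$-periodic and nowhere differentiable. On $\mathbb R^2$, put $q(x):=W(\arg x)$ for $x\ne0$ and $q(0):=0$, and let $J$ be rotation by $\pi/2$. With scalar inputs and outputs, take
$$
f_p=Jx_p+q(x_p)\,u_p\,x_p,\qquad y_p=q(x_p)|x_p|^2,
$$
$$
f_c=Jx_c-q(x_c)\,y_c\,x_c,\qquad y_c=u_c+q(x_c)|x_c|^2,
$$
together with $g_c=0$, $M=-I$, $V_p=\frac12|x_p|^2$, $V_c=\frac12|x_c|^2$ and $\rho(y)=y^2$.

The data are continuous, the plant is lossless, and $E\equiv0$. With $u_p\equiv0$ the plant state rotates, so $y_p\equiv0$ forces $x_p\equiv0$. Thus Assumptions 1.1–1.3 and 2 hold. The reset term in (5) is always zero, and every gain satisfies (7).

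If $y_c\equiv0$, then $x_c$ rotates and $u_c(t)=-|x_c(0)|^2W(\theta_0+t)$ for some $\theta_0$. This input is absolutely continuous only if $x_c(0)=0$, in which case $z\equiv0$. So Assumption 1.4 holds when restricted to absolutely continuous inputs. Nevertheless, $x_p(t)=x_c(t)=\exp(Jt)v$ is a periodic closed-loop solution for every $v\ne0$. ∘

## VII. Conclusions

Under the passivity and minimum phase hypotheses above, the state and input of a soft-reset controller vanish on every $\omega$-limit set of the closed loop. This follows from the monotonicity of the controller's energy there and from testing the minimum phase condition on constant inputs. The stability theorem of Le and Teel thereby reduces to one use of the invariance principle and a direct application of plant detectability, which is also a necessary condition.
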